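# On the Dominance of Wrong Priors over Linear Estimators at Maxima of the ELBO

Claude

*Autonomous unpublished manuscript*

**Abstract.** At stationary points of learning, the variational lower bound (ELBO) of many generative models equals a sum of entropies, whether or not the model is correct. We show that the mechanism behind this equality also controls how well a wrong model recovers the true latent variables. We treat two standard high-dimensional problems: linear regression with Gaussian design and unknown noise level, and the estimation of a rank-one matrix above the spectral threshold. The prior is an arbitrary distribution followed by one Gaussian layer. Only the scale and variance of this layer, and in regression the noise level, have to be learned. For exact posteriors and every true signal, we prove in the limit of large dimension that (A) the posterior mean is at least as accurate as optimally tuned ridge regression or principal component analysis, with a gain of at least the squared distance between the two estimates, and (B) its mean squared error is at most the mean posterior variance. In regression, every such prior is therefore asymptotically minimax, and the learned noise variance does not exceed the true one on average. The prior need not factorize, be log-concave, or bear any relation to the signal. Replica symmetry is not assumed.

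## 1 Introduction

We study generative models with latents $z$ and Gaussian observables whose parameters are learned by maximizing the ELBO. Lücke and Warnken [1] proved that, at stationary points, the average log-probabilities in the ELBO can be replaced by negative entropies. For exact posteriors and data drawn from the model, this holds on average by the definition of entropy. Their theorem thus says that learning forces a wrong model to share one property of a correct model.

That property concerns the value of the objective. Here we ask whether learning also enforces properties that concern the true latent variable, which the algorithm never sees.

Let $S^*$ be the true signal, $\langle\cdot\rangle$ the posterior average and $\hat S=\langle S\rangle$. A correct model satisfies, for every competing estimator $S'$,

$$\mathbb E|\hat S-S^*|^2+\mathbb E|\hat S-S'|^2=\mathbb E|S'-S^*|^2,\qquad \mathbb E|\hat S-S^*|^2=\mathbb E\langle|S-\hat S|^2\rangle. \tag{1}$$

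Our result can be stated at once. Take any distribution $\pi$, use the prior

$$b\sim\pi,\qquad z\sim\mathcal N\big(ab,\tfrac tn I\big), \tag{2}$$

and learn $a$, $t$ and any unknown noise variance. Let $S'$ be a ridge estimator in regression, or a non-negative multiple of the leading eigenprojector in rank-one matrix estimation. Then, for every true signal and as the dimension $n$ grows,

$$\mathbb E|\hat S-S^*|^2+\mathbb E|\hat S-S'|^2\le\mathbb E|S'-S^*|^2+o(1),\qquad \mathbb E|\hat S-S^*|^2\le\mathbb E\langle|S-\hat S|^2\rangle+o(1). \tag{3}$$

In the matrix problem, the signal has to lie above the spectral threshold, and maxima that are no better than pure noise are excluded. Both identities in (1) thus survive as inequalities in the favorable direction. Any departure from the linear estimate lowers the error, even if $\pi$ was chosen by an adversary who knows the signal.

**Own contributions.** We formulate a stationarity criterion, which is a sample-wise version of the equalities behind entropy sums, and show that learning enforces it. From the criterion we derive (3) for regression (Theorem 1) and for rank-one matrices (Theorem 2). The proofs apply to general $\pi$ because they never compute the limiting likelihood or risk.

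**Relation to other contributions.** Entropy sums have been derived for variational autoencoders [2], sparse coding [3] and further models [4]. These results do not address estimation errors.

Identities such as (1) are called Nishimori identities in statistical physics, and they underlie overlap concentration for correct models [5]. The idea that likelihood maximization enforces some of them appears in [6, 7].

For wrong priors in regression, the risk has been computed for log-concave posteriors with a Gaussian prior [8], and for product priors under a log-Sobolev inequality, including learned priors [9]. Posterior marginals are studied in [10]. For a Gaussian prior, the learned noise variance is known to be consistent under misspecification [11]. For rank-one matrices, wrong priors lead to spin glasses, and for product priors the free energy is given by Parisi-type formulas [12, 13]. To our knowledge, (3) was not known even for product priors.

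Two classical ideas enter our argument. Stein [14] showed that superharmonic marginals give minimax estimators of a normal mean (see also [15]), and one part of our criterion is a superharmonicity condition. Our replica identities are of the type found by Ghirlanda and Guerra [16] and by Aizenman and Contucci [17]. We obtain the ones we need without perturbing the model.

## 2 The Considered Models and the Stationarity Criterion

Throughout, $n\to\infty$, and $G$ is a matrix with independent standard normal entries. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The true latent vector $z^*\in\mathbb R^H$ is deterministic, with $|z^*|^2\to\rho$.

**Definition 1 (Data and Likelihoods).**

*Model I (regression).* Let $H/n\to\gamma\in(0,\infty)$. Let $G=(W,\xi)$ be of size $n\times(H+1)$, and put $A=G/\sqrt n$. We observe $W$ and $x=Wz^*+\sqrt{s_*}\,\xi$. The model uses a noise variance $s\ge s_0$, where $0<s_0\le s_*$ are fixed. Up to a constant, its log-likelihood is

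$$\ell(z,s)=-\frac{|x-Wz|^2}{2s}-\frac n2\log s .$$

*Model II (rank-one matrix).* Let $H=n$, let $G$ be of size $n\times n$, and put $A=(G+G^{\mathrm T})/\sqrt{2n}$. We observe $X=z^*z^{*\mathrm T}+A$. The log-likelihood ratio against $z=0$ is

$$\ell(z)=n\big(\tfrac12z^{\mathrm T}Xz-\tfrac14|z|^4\big).$$

For Model II, all references to $s$ below are to be omitted.

Given a prior $\Pi$ on $(z,s)$, the ELBO is $\int\ell\,\mathrm dq-D_{\mathrm{KL}}[q,\Pi]$, up to a term that depends only on the data. Its maximum over $q$ is $\log Z$, where $Z=\int e^\ell\,\mathrm d\Pi$, and it is attained at the posterior. We write $\langle\cdot\rangle$ for posterior averages and $\mathbb E$ for averages over $G$.

**Definition 2 (Priors).** A *base prior* is any sequence of probability measures $\pi$ on $\mathbb R^H$, not depending on $G$, with $\pi(|b|\le B)\ge1/2$ for a constant $B$. For $\theta=(s,t,a)$ with $s\ge s_0$ and $t,a\ge0$, the prior $\Pi_\theta$ fixes the noise variance at $s$ and draws $z$ according to (2).

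The *moves* of size $\delta\in(0,\frac12]$ are the parameter changes

$$s\mapsto s+\delta,\qquad s\mapsto s-\delta(s-s_0),\qquad t\mapsto t+\delta,\qquad (a,t)\mapsto\big((1\pm\delta)a,(1\pm\delta)^2t\big). \tag{4}$$

**Definition 3 (Learned Priors).** We call $\Pi$ *learned* in either of the following cases.

(A) *Local maximum.* $\Pi=\Pi_\theta$ for a bounded deterministic sequence $\theta$ that locally maximizes the expected ELBO $\mathcal L(\theta)=\mathbb E\log Z$. By this we mean that, for some $\delta_n\to0$ with $\delta_n\sqrt n\to\infty$, no move of size $\delta_n$ increases $\mathcal L$ by more than $o(n\delta_n)$.

(B) *Hierarchical learning.* $\Pi$ is the mixture of the $\Pi_\theta$ in which $s-s_0$, $t$ and $a$ are independent with density $(1+y)^{-2}$ on $[0,\infty)$.

Case (A) includes every bounded sequence of maximizers over balls of radius much larger than $n^{-1/2}$, however poor these maxima are globally. In case (B), the variational distribution also covers $\theta$, so parameters and latents are inferred from the same data.

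To state the property that our proofs use, we put

$$g=\tfrac1n\nabla_z\ell,\qquad \Lambda=g\cdot z,\qquad \Gamma=|g|^2+\tfrac1{n^2}\Delta_z\ell,\qquad \kappa=-\tfrac2n\,\partial_s\ell .$$

**Definition 4 (Stationarity Criterion).** A sequence of priors $\Pi$ fulfills the criterion if $\Pi(|z|\le K,\ s\le K)\ge1/K$ for a constant $K$ and if, in probability under $\mathbb E\langle\cdot\rangle$,

$$\Lambda\to0,\qquad\Gamma_+\to0,\qquad\kappa_-\to0,\qquad(s-s_0)\kappa_+\to0. \tag{5}$$

The subscripts denote positive and negative parts. The last two conditions concern only Model I.

The connection to entropy sums is as follows. For $\Pi_\theta$ with $t>0$, and with $\mathcal H$ denoting entropy,

$$\langle-\log p(x|z)\rangle-\mathcal H[p(x|z)]=-\tfrac{ns}2\langle\kappa\rangle,\qquad \langle-\log p(z|b)\rangle-\mathcal H[p(z|b)]=\tfrac{nt}2\langle\Gamma\rangle .$$

Both sides of the second equation equal $t\,\partial_t\log Z$. The entropy equalities of [1] for the two Gaussian layers therefore read $\langle\kappa\rangle=\langle\Gamma\rangle=0$. Criterion (5) asks for them, and for stationarity in the scale, for a typical posterior sample. Its one-sided form admits maxima on the boundary.

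**Example 1 (Sparse Priors).** If $\pi$ has independent spike-and-slab coordinates, then (2) is the prior of the Bayesian sparse linear mixed model [18]. A hyperprior on the sparsity level can be absorbed into $\pi$.

**Example 2 (Deep Priors).** If $b$ is the output of a neural network with Gaussian input, then (2) is a variational autoencoder with decoder variance $t/n$. Models I and II become compressive sensing and matrix estimation with generative priors (cf. [19, 20]).

**Example 3 (Counter-Example: Rigid Prior).** In Model I with $\rho>0$, let $\pi$ be a point mass at a unit vector orthogonal to $z^*$, and keep $t=0$ fixed. Maximizing $\mathcal L$ over $s$ and $a$ gives $a=0$ and $s=s_*+|z^*|^2$. Then $\Lambda=0$ and $\kappa\to0$, but $\Gamma\to\rho/(s_*+\rho)^2>0$. The posterior variance is zero and the risk tends to $\rho$, so both inequalities in (3) fail. Learning the noise level and the scale is thus not enough.

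We call a random variable *of order one* if each of its moments under $\mathbb E\langle\cdot\rangle$ stays bounded as $n\to\infty$. We write $O(\epsilon)$ for $\epsilon$ times such a variable. The following lemmas are proved in Appendix A.

**Lemma 1.** *If $\Pi(|z|\le K,\ s\le K)\ge1/K$, then $|z|$ and $s$ are of order one, and $\operatorname{Var}\log Z=O(n)$.*

**Lemma 2.** *For every base prior, a learned prior fulfills the stationarity criterion.*

## 3 Dominance over Ridge Regression

We first set up a calculus that serves both models. Let $(z_i,s_i)$, $i\ge1$, be independent posterior samples, called *replicas*.

In Model I, let $z'=(W^{\mathrm T}W+n\mu I)^{-1}W^{\mathrm T}x$ be a ridge estimator whose deterministic penalty $\mu$ converges to a positive limit. Put $\tau=\operatorname{tr}(W^{\mathrm T}W+n\mu I)^{-1}$. We embed $\mathbb R^H$ into $\mathbb R^{H+1}$, let $y_0$ be the last basis vector divided by $\sqrt{s_*}$, and define

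$$y_*=z^*+s_*y_0,\qquad y_i=y_*-z_i,\qquad y'=y_*-z',$$

$$r_0=Ay_0,\qquad r_i=Ay_i/s_i,\qquad r'=Ay'.$$

Note that $y_0\cdot y_*=y_0\cdot y_i=y_0\cdot y'=1$ for $i\ge1$.

The *basic vectors* are $z^*$, the $z_i$, in Model I also $y_0$ and $z'$, and their images under repeated multiplication by $A$ and $A^{\mathrm T}$. The *basic variables* are their inner products, and in Model I also $s_i$, $1/s_i$ and $\tau$. All are of order one by Lemma 1. With the replicas held fixed, their gradients with respect to $G$ have norm $O(n^{-1/2})$. For $z'$ and $\tau$ this is checked in Appendix B, and the rest follows from the product rule.

Every subsequence has a further subsequence along which the countable array of basic variables converges in law, together with all moments. It suffices to prove our claims for each such limit. In the limit, the replicas are exchangeable, and (5) becomes

$$\Lambda_i=0,\qquad\Gamma_i\le0,\qquad\kappa_i\ge0,\qquad(s_i-s_0)\kappa_i=0. \tag{6}$$

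A function of one replica is *frozen* if, in the limit, it almost surely takes the same value on all replicas. A *test function* is a $C^1$ function of finitely many basic variables that grows at most polynomially, as does its gradient.

**Lemma 3.** *Let $p$ and $v$ be linear combinations of basic vectors whose coefficients are polynomials in the basic variables. Put*

$$\text{Model I:}\quad F=pv^{\mathrm T}/\sqrt n,\qquad\omega_i=-(p\cdot r_i)(v\cdot y_i),$$

$$\text{Model II:}\quad F=(pv^{\mathrm T}+vp^{\mathrm T})/\sqrt{2n},\qquad\omega_i=(p\cdot z_i)(v\cdot z_i).$$

*Suppose that the divergence of $F$ with respect to $G$, at fixed replicas, equals a polynomial $d$ in the basic variables up to an error that vanishes in $L^2$. Then the following holds in the limit.*

*(A) If $p$, $v$, $d$ and the test function $f$ involve only replicas $1,\dots,k$, then*

$$\mathbb E\big\{f\,(p\cdot Av-d)\big\}=\mathbb E\big\{f\,(\omega_1+\dots+\omega_k-k\,\omega_{k+1})\big\}. \tag{7}$$

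*(B) If $p$, $v$ and $d$ involve no replica, then $p\cdot Av=d$, and $\omega_i$ is frozen.*

*Proof.* In both models, $p\cdot Av=\operatorname{tr}(F^{\mathrm T}G)$ and $\omega_i=\operatorname{tr}(F^{\mathrm T}\nabla_G\ell(z_i,s_i))$. Apply Gaussian integration by parts to $\mathbb E\langle f\operatorname{tr}(F^{\mathrm T}G)\rangle$. Differentiating $F$ gives its divergence. Differentiating the $k$ weights $e^\ell/Z$ gives the right-hand side of (7). Differentiating $f$ gives $O(1/n)$, because $|F|$ and $|\nabla_Gf|$ are both $O(n^{-1/2})$.

The integration by parts is justified when $\Pi$ has compact support. For general $\Pi$, we condition $\Pi$ on increasing balls and pass to the limit at fixed large $n$, using that the bounds of Lemma 1 are uniform over these priors. This proves (A).

For (B), take $k=0$ and $f=p\cdot Av-d$ to get $p\cdot Av=d$. Then $k=1$ and $f=\omega_1$ give $0=\mathbb E\{\omega_1(\omega_1-\omega_2)\}=\frac12\mathbb E(\omega_1-\omega_2)^2$. ∎

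In each proof below we fix countably many frozen variables and write $[f]$ for the conditional expectation given them. They then act as constants. We use three properties of $[\cdot]$.

- It is invariant under permutations of the replicas.
- It satisfies (7) for $k\ge1$, because $f$ may be multiplied by a smooth, compactly supported function of the frozen variables, evaluated on replica 1.
- If $\langle f\rangle\ge0$ for all $n$ and $G$, where $f$ is continuous and of polynomial growth, then $[f]\ge0$. To see this, evaluate a non-negative multiplier on a replica that does not occur in $f$.

We can now prove the first main result.

**Theorem 1 (Regression).** *In Model I, let $\Pi$ be a learned prior, or any prior that fulfills the stationarity criterion, and let $\hat z=\langle z\rangle$. For every ridge estimator $z'$ as above and every $c\ge0$:*

$$\text{(A)}\quad\mathbb E|\hat z-z^*|^2+\mathbb E|\hat z-cz'|^2\le\mathbb E|cz'-z^*|^2+o(1),$$

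$$\text{(B)}\quad\mathbb E|\hat z-z^*|^2\le\mathbb E\langle|z-\hat z|^2\rangle+o(1),$$

$$\text{(C)}\quad\mathbb E\langle s\rangle\le s_*+o(1).$$

*Proof.* Put $C_{ij}=y_i\cdot y_j$, $R_{ij}=r_i\cdot r_j$ and $h_i=r_0\cdot r_i$. The definitions and the normal equations for $z'$ give

$$\kappa_i=1/s_i-R_{ii},\qquad A^{\mathrm T}r_i=g_i+s_*h_i\,y_0,\qquad A^{\mathrm T}r'=\mu z'+s_*(r_0\cdot r')\,y_0. \tag{8}$$

In the limit, $\Gamma_i=|g_i|^2-\gamma/s_i$.

We will use Lemma 3 with $p=r_0$ and $p=r_1$. Both have the form $p=Ay$ with $y$ not depending on $G$. For such $p$, Appendix B shows that

$$d=\begin{cases}y\cdot v&\text{if $v$ does not depend on $G$,}\\ y\cdot v+\gamma\,p\cdot r_1&\text{if }v=A^{\mathrm T}r_1,\\ y\cdot v-\tau\,p\cdot r'&\text{if }v=y'.\end{cases} \tag{9}$$

**Frozen variables.** Apply Lemma 3(B) with $p=r_0$ and $v=y_0,y_*,y'$. It shows that $h_i$, $h_i\,(y_*\cdot y_i)$ and $h_i\,(y'\cdot y_i)$ are frozen. For $v=y'$ it also gives

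$$r_0\cdot r'=\nu:=1/(1+\tau)>0 .$$

We condition on these three frozen variables and on $\tau$, and write $h=h_i$. With $p=r_1$ and $v=y_0$, identity (7) reads

$$h\,[f]=\big[f\,(\kappa_1-R_{12}-\dots-R_{1k}+kR_{1,k+1})\big]. \tag{10}$$

In particular, for a function $f_1$ of replica 1 alone,

$$[f_1(\kappa_1+R_{12})]=h\,[f_1]. \tag{11}$$

**The error and the posterior mean.** Put $\bar s=[s_1]$, $\mathcal E=[C_{12}]$ and $P=[C_{11}-C_{12}]$. At finite $n$ we have $\langle C_{12}\rangle=s_*+|\hat z-z^*|^2$ and $\langle C_{11}-C_{12}\rangle=\langle|z-\hat z|^2\rangle$, so $P\ge0$. Abbreviate

$$N_1=[R_{12}C_{12}],\qquad N_2=[R_{12}C_{23}],\qquad N_3=[R_{12}C_{34}].$$

Use (10) with $f=C_{12}$, $k=2$, and with $f=C_{23}$, $k=3$. Then use (7) with $f=1$ and $p=r_1$, first for $v=y_1$ and then for $v=y_2$. After relabeling replicas, we obtain

$$h\mathcal E=[\kappa_1C_{12}]-N_1+2N_2, \tag{12a}$$

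$$h\mathcal E=[\kappa_1C_{23}]-2N_2+3N_3, \tag{12b}$$

$$1-[s_1\kappa_1]=[\kappa_1C_{11}]+N_1, \tag{12c}$$

$$[s_1R_{12}]=[\kappa_1C_{12}]-[R_{12}C_{11}]+2N_2. \tag{12d}$$

The combination (12a) + (12c) − (12d) gives $1+h\mathcal E=[(s_1+C_{11})(\kappa_1+R_{12})]$. By (11), this is

$$h(\bar s+P)=1. \tag{13}$$

Hence $h>0$, and $\alpha=y_*\cdot y_i$ and $\beta=y'\cdot y_i$ are constants under $[\cdot]$.

Next take $p=r_1$ and $v=y_*$. Since $\Lambda_1=0$,

$$r_1\cdot Ay_*=s_1R_{11}+\Lambda_1=1-s_1\kappa_1 .$$

Identities (7) and (11) give $[f_1(1-s_1\kappa_1)]=h\alpha[f_1]$. Choosing $f_1=1-s_1\kappa_1-h_1(y_*\cdot y_1)$ shows that

$$1-s_1\kappa_1=h\alpha\quad\text{almost surely}. \tag{14}$$

The combination (12b) + (12c) − 2·(12a) now becomes

$$h(\alpha-\mathcal E)=[\kappa_1(C_{11}-2C_{12}+C_{23})]+3(N_1-2N_2+N_3). \tag{15}$$

Both terms on the right are non-negative. In the first we may replace $\kappa_1$ by its positive part, and the corresponding posterior average is $\langle\kappa_+|z-\hat z|^2\rangle$. The posterior average corresponding to $N_1-2N_2+N_3$ is $|\langle r_1y_1^{\mathrm T}\rangle-\langle r_1\rangle\langle y_1\rangle^{\mathrm T}|^2$. Moreover, $h\alpha\le1$ by (6) and (14). With (13) we conclude that

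$$\mathcal E\le\alpha\le\bar s+P. \tag{16}$$

**The noise variance.** By (14), $s_i\kappa_i$ is a non-negative constant. If it is positive, then (6) forces $s_i=s_0\le s_*$.

Otherwise $\kappa_i=0$, so that $s_iR_{ii}=1$. Take $p=r_1$, $v=A^{\mathrm T}r_1$ and $f=1$. By (8) and (9),

$$p\cdot Av=|g_1|^2+s_*h^2,\qquad d=(1+\gamma)/s_1,\qquad\omega_i=-s_iR_{1i}^2 .$$

Thus (7) gives $[\Gamma_1]+s_*h^2=[s_2R_{12}^2]$. By (11), $[s_2R_{12}]=h\bar s$. Therefore

$$h^2(s_*-\bar s)=[s_2(R_{12}-h)^2]-[\Gamma_1]\ge0. \tag{17}$$

In both cases, $\bar s\le s_*$.

**The error and the ridge estimator.** Take $p=r_1$, $v=y'$ and $f=s_1$. Then (7), (9) and (11) give

$$(1+\tau)\,[s_1\,r_1\cdot r']=\beta\,[s_1(\kappa_1+R_{12})]=\beta h\bar s .$$

On the other hand, (8) gives $s_1\,r_1\cdot r'=y_1\cdot A^{\mathrm T}r'=\mu(\alpha-\beta)+s_*\nu$. Comparing the two expressions yields

$$(\mu+\nu h\bar s)(\alpha-\beta)=\nu\,(\bar s\,h\alpha-s_*)\le\nu\,(\bar s-s_*)\le0. \tag{18}$$

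**Conclusion.** We average over the frozen variables. Claim (C) follows from $\bar s\le s_*$. Together with (16), this also gives $\mathcal E-s_*\le P$, which is claim (B). By (16) and (18),

$$\mathbb E\{(z^*-\hat z)\cdot\hat z\}\to\mathbb E(\alpha-\mathcal E)\ge0,\qquad\mathbb E\{(z^*-\hat z)\cdot z'\}\to\mathbb E(\alpha-\beta)\le0 .$$

Claim (A) follows, since

$$|cz'-z^*|^2-|\hat z-z^*|^2-|\hat z-cz'|^2=2\,(z^*-\hat z)\cdot(\hat z-cz'). \tag{19}$$

∎

For $\rho>0$, Dicker [21, Corollaries 2 and 3] showed that the risk of ridge regression with $n\mu=Hs_*/|z^*|^2$ converges to

$$\mathcal R=\frac1{2\gamma}\Big(\rho(\gamma-1)-\gamma s_*+\sqrt{(\rho(\gamma-1)-\gamma s_*)^2+4\gamma^2\rho s_*}\Big),$$

and that $\mathcal R$ is the limiting minimax risk over the sphere $|z^*|^2=\rho$. Theorem 1 holds along every sequence of signals and base priors, so its error term is uniform in both.

**Corollary (Minimaxity).** *With hierarchical learning, $\mathbb E|\hat z-z^*|^2\le\mathcal R+o(1)$, uniformly over $|z^*|^2=\rho$ and over all base priors with a given constant $B$. Every base prior thus gives an asymptotically minimax estimator, without knowledge of $\rho$ and with only a lower bound on $s_*$.*

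The proof also identifies the cases of equality. Suppose that $\Gamma_i=\kappa_i=0$ in the limit. By (17), equality holds in (C) exactly when $R_{12}=h$, that is, when the overlap of the residuals is replica symmetric. In that case (15) and (18) show that (A) and (B) are equalities too, as for a correct model.

## 4 Dominance over Principal Component Analysis

We turn to the unsupervised Model II and assume $\rho>1$. Let $\lambda_1$ be the largest eigenvalue of $X$ and $w$ a corresponding unit eigenvector. It is known [22] that, in probability,

$$\|A\|\to2,\qquad\lambda_1\to\rho+1/\rho,\qquad(z^*\cdot w)^2\to\rho-1/\rho. \tag{20}$$

The point mass at $z=0$ fulfills the stationarity criterion, so we have to exclude priors that explain nothing. We say that $\Pi$ *detects the signal* if $\mathbb P(Z\ge e^{\varepsilon n})\to1$ for some $\varepsilon>0$. The following lemma is proved in Appendix C.

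**Lemma 4.** *Let $\rho>1$. For every base prior, the hierarchical prior of Definition 3(B) detects the signal. A local maximum as in Definition 3(A) detects it if $\liminf\mathcal L(\theta)/n>0$, which holds in particular if the maximum is global.*

**Theorem 2 (Rank-One Matrices).** *In Model II with $\rho>1$, let $\Pi$ fulfill the stationarity criterion and detect the signal. Put $S^*=z^*z^{*\mathrm T}$ and $\hat S=\langle zz^{\mathrm T}\rangle$. For every $c\ge0$:*

$$\text{(A)}\quad\mathbb E|\hat S-S^*|^2+\mathbb E|\hat S-cww^{\mathrm T}|^2\le\mathbb E|cww^{\mathrm T}-S^*|^2+o(1),$$

$$\text{(B)}\quad\mathbb E|\hat S-S^*|^2\le\mathbb E\langle|zz^{\mathrm T}-\hat S|^2\rangle+o(1),$$

$$\text{(C)}\quad\mathbb E\langle|z|^2\rangle\ge\rho-o(1).$$

*In particular, the risk of $\hat S$ is asymptotically at most $2-\rho^{-2}$, the risk of optimally scaled principal component analysis.*

*Proof.* Put $m_i=z^*\cdot z_i$ and $Q_{ij}=z_i\cdot z_j$. Then $g_i=m_iz^*+Az_i-Q_{ii}z_i$, and in the limit $\Gamma_i=|g_i|^2-Q_{ii}$.

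Let $U_l$ be the Chebyshev polynomials given by $U_{-1}=0$, $U_0=1$ and $U_{l+1}(u)=uU_l(u)-U_{l-1}(u)$. They satisfy $|U_l|\le l+1$ on $[-2,2]$. If $p$ and $y$ do not depend on $G$, Appendix B shows that

$$v=U_l(A)y\quad\text{has}\quad d=p\cdot U_{l-1}(A)y. \tag{21}$$

**Frozen variables.** For fixed $z$ we have $\mathbb Ee^{\ell(z)}=e^{n(z^*\cdot z)^2/2}$. By Markov's inequality, the set $\{(z^*\cdot z)^2\le\varepsilon\}$ contributes at most $e^{3\varepsilon n/4}$ to $Z$, with probability tending to one. Since $\Pi$ detects the signal, $m_i^2\ge\varepsilon$ in the limit.

The likelihood, the criterion and the claims are all even in $z$. We may therefore replace $\Pi$ by its image under the map that flips the sign of $z$ when $z^*\cdot z<0$. Then $m_i>0$ in the limit.

Put $m_i^{(l)}=z_i\cdot U_l(A)z^*$. Lemma 3(B) with $p=z^*$ and $v=U_l(A)z^*$ shows that $m_im_i^{(l)}$ is frozen. The case $l=0$ shows that $m=m_i$ is frozen, and hence so is every $m^{(l)}=m_i^{(l)}$. We condition on these variables and put

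$$\bar Q=[Q_{11}],\qquad q=[Q_{12}],\qquad P=\bar Q-q\ge0,\qquad T=[Q_{12}Q_{23}Q_{31}].$$

For $p=z_1$ and $v=U_l(A)z^*$, identities (7) and (21) give

$$m^{(l+1)}[f]=m^{(l)}\big[f\,(Q_{11}+\dots+Q_{1k}-kQ_{1,k+1})\big].$$

Taking $f=1$ shows that $m^{(l)}=mP^l$. Taking $l=0$ then gives

$$P\,[f]=\big[f\,(Q_{11}+\dots+Q_{1k}-kQ_{1,k+1})\big]. \tag{22}$$

Since $\|A\|\to2$, we have $mP^l\le(l+1)\sqrt{\rho Q_{11}}$ for all $l$. Hence $P\le1<\rho$.

**Stationarity in the scale.** We have $0=\Lambda_1=m^2+z_1\cdot Az_1-Q_{11}^2$. Identity (7) with $p=v=z_1$ therefore gives, for functions $f_1$ of replica 1,

$$[f_1Q_{12}^2]=m^2[f_1]. \tag{23}$$

In particular, $[Q_{12}^2]=m^2$, and thus $q\le m$.

**Stationarity in the variance.** Because $g_1\cdot z_1=0$, we have $|g_1|^2=m\,z^*\cdot g_1+z_1\cdot Ag_1$. For the first term,

$$[z^*\cdot g_1]=m\rho+mP-m\bar Q=m(\rho-q).$$

For the second, take $p=z_1$ and $v=g_1$ in (7). Here $d=Q_{11}$ by (21), and $\omega_1=0$. Hence

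$$[z_1\cdot Ag_1]=\bar Q-[Q_{12}\;g_1\cdot z_2].$$

Now $g_1\cdot z_2=m^2+z_1\cdot Az_2-Q_{11}Q_{12}$. Using (7) with $p=z_1$, $v=z_2$ and $f=Q_{12}$, and then (23), we get

$$[Q_{12}\;g_1\cdot z_2]=m^2q+[Q_{12}^2Q_{22}]-2T=m^2(q+\bar Q)-2T .$$

Altogether,

$$0\ge[\Gamma_1]=m^2(\rho-\bar Q)+2(T-m^2q). \tag{24}$$

**A lower bound on $T$.** Let $\hat z=\langle z\rangle$. The matrix $\hat S-\hat z\hat z^{\mathrm T}$ is positive semidefinite. For every real $u$, therefore,

$$\operatorname{tr}\hat S^3\ge|\hat S\hat z|^2\ge2u\,\hat z^{\mathrm T}\hat S\hat z-u^2|\hat z|^2 .$$

In the limit this gives $T\ge2u[Q_{12}Q_{13}]-u^2q$ for all rational $u$, and hence for $u=m$.

Identity (22) with $f=Q_{11}$ and $k=1$ gives $[Q_{11}Q_{12}]=[Q_{11}^2]-P\bar Q\ge\bar Qq$. With $f=Q_{12}$ and $k=2$, it then gives

$$2[Q_{12}Q_{13}]=[Q_{11}Q_{12}]+m^2-Pq\ge m^2+q^2 .$$

It follows that $T\ge m(m^2+q^2)-m^2q\ge m^2q$. By (24) and $q\le m$,

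$$\bar Q\ge\rho\qquad\text{and}\qquad m\ge\rho-P>0. \tag{25}$$

**The leading eigenvector.** The eigenvalue equation gives $w=(z^*\cdot w)(\lambda_1-A)^{-1}z^*$. The generating function of the $U_l$ gives

$$\frac1{\rho+1/\rho-u}=\sum_{l\ge0}\rho^{-l-1}U_l(u),$$

uniformly for $u$ in a neighborhood of $[-2,2]$. By (20), the partial sums at $u=A$ approximate $(\lambda_1-A)^{-1}$ in operator norm to any fixed accuracy, with probability tending to one. Since $\sum_l\rho^{-l-1}m^{(l)}=m/(\rho-P)$, we obtain from (20) and (25) that

$$\mathbb E\langle(z\cdot w)^2\rangle\to\Big(\rho-\frac1\rho\Big)\,\mathbb E\Big(\frac m{\rho-P}\Big)^2\ge\rho-\frac1\rho. \tag{26}$$

**Conclusion.** By (23), $\mathbb E\operatorname{tr}((S^*-\hat S)\hat S)\to\mathbb E(m^2-[Q_{12}^2])=0$. By (20) and (26), the limit of $\mathbb E\operatorname{tr}((S^*-\hat S)ww^{\mathrm T})$ is at most zero. Claim (A) follows as in (19). The risk tends to $\mathbb E(\rho^2-m^2)$, and the mean posterior variance tends to $\mathbb E([Q_{11}^2]-m^2)$. Claims (B) and (C) therefore follow from $\bar Q\ge\rho$. The last statement is (A) with $c=\rho-1/\rho$. ∎

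## 5 Discussion

Theorems 1 and 2 give the equalities behind entropy sums a statistical meaning. Once they hold for typical posterior samples, together with stationarity in the scale, a wrong model keeps one side of each identity in (1). A sparse or deep prior of the form (2) then loses nothing against the standard linear method, and its total posterior variance does not understate its error on average. Example 3 shows that the learned Gaussian layer is essential.

Replica symmetry breaking is usually the obstacle to analyzing wrong priors. In (15), (17) and (24), fluctuations of the overlaps enter with a favorable sign, so it is not necessary to decide whether they occur.

The results have several limits. They are asymptotic statements about expectations, and they use isotropic Gaussian designs and Gaussian noise. Unlike the entropy sums of [1], they require exact posteriors. They cover maxima of the expected ELBO and hierarchical learning, but not point estimates of $\theta$ that are reused on the data they were fitted to. It remains open which restricted variational families preserve (3), and whether (3) extends to rectangular factor models, higher rank or non-Gaussian observables.

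## Appendix

### A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By Gaussian concentration, $\mathbb Ee^{c\|A\|^2}$ stays bounded as $n\to\infty$ for every fixed $c$. In both models, restricting the integral to $\{|z|\le K,\ s\le K\}$ gives

$$Z\ge e^{-Cn(1+\|A\|^2)}. \tag{27}$$

In Model I, put $V=s+s_*+|z-z^*|^2$. A Gaussian integral gives $\mathbb Ee^{\ell(z,s)}=V^{-n/2}$, so $Y=Z\langle V^{n/2}\rangle$ has mean one. For $n\ge4k$, Jensen's inequality and (27) give

$$\langle V^k\rangle\le(Y/Z)^{2k/n}\le Y^{2k/n}e^{2kC(1+\|A\|^2)} .$$

The right-hand side has bounded mean by the Cauchy–Schwarz inequality.

In Model II, $\ell\le n(\|X\|^2/2-|z|^4/8)$. By (27),

$$\langle e^{|z|^4/8}\rangle\le\langle e^{n|z|^4/8}\rangle^{1/n}\le e^{C'(1+\|A\|^2)},$$

which again has bounded mean.

Finally, $|\nabla_G\ell|^2=O(n)$ in both models. The Gaussian Poincaré inequality, with truncation as in Lemma 3, gives $\operatorname{Var}\log Z\le\mathbb E\langle|\nabla_G\ell|^2\rangle=O(n)$. ∎

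*Proof of Lemma 2.* The mass condition follows directly from Definitions 2 and 3.

Apply one of the moves (4) to $\theta$, and let $Z'$ be the resulting value of $Z$. The first two moves change only $s$. The third adds $\sqrt{\delta/n}\,\eta$ to $z$, where $\eta$ is an independent standard normal vector. The last two multiply $z$ by $1\pm\delta$. We claim that

$$Z'/Z\ge\big\langle\exp(n\delta Y-n\delta^2Y')\big\rangle, \tag{28}$$

where $Y'\ge0$ is of order one, uniformly in $\delta$, and $Y$ is, respectively,

$$-\kappa/2,\qquad(s-s_0)\kappa/2,\qquad\Gamma/2,\qquad\pm\Lambda .$$

Except for the third move, (28) is Taylor's formula for $\ell$. For the third move, shift $\eta$ by $\sqrt{n\delta}\,g$ and use Jensen's inequality:

$$\log\mathbb E_\eta\,e^{\ell(z+\sqrt{\delta/n}\,\eta)}\ge\mathbb E_\eta\,\ell\big(z+\delta g+\sqrt{\delta/n}\,\eta\big)-\tfrac{n\delta}2|g|^2 .$$

As $\ell$ is a polynomial in $z$ of degree at most four, the expectation on the right equals $\ell+\frac\delta{2n}\Delta\ell+\frac{\delta^2}{8n^2}\Delta^2\ell$, evaluated at $z+\delta g$. Here $\Delta\ell=-|W|^2/s$ in Model I, and $\Delta\ell=n\operatorname{tr}X-n(n+2)|z|^2$ in Model II. The right-hand side is therefore $\ell(z)+n\delta\Gamma/2+O(n\delta^2)$, which proves (28).

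Using $u_+\le\log(1+e^u)$, Jensen's inequality and (28), we get

$$\mathbb E\langle Y_+\rangle\le C\delta+\frac1{n\delta}\,\mathbb E\log(1+Z'/Z). \tag{29}$$

In case (A), take $\delta=\delta_n$. Lemma 1 applies to both $Z$ and $Z'$, so

$$\mathbb E\log(1+Z'/Z)\le\log2+(\mathbb E\log Z'-\mathbb E\log Z)_++O(\sqrt n)=o(n\delta_n).$$

In case (B), each move shifts a coordinate of the hyperprior by $\delta$ or scales coordinates by factors in $[\frac14,4]$. Each such operation raises the density $(1+y)^{-2}$ by a factor of at most 4. Thus $Z'/Z\le16$, and we take $\delta=n^{-1/2}$.

In both cases (29) tends to zero for all five moves, which is (5). ∎

### B Derivatives and Divergences

In this section, $i$ and $j$ are matrix indices and $\partial_{ij}=\partial/\partial G_{ij}$.

*Model I.* For $p=Ay$ with fixed $y$, the divergence of $F$ is

$$y\cdot v+n^{-1/2}\sum_{i,j}p_i\,\partial_{ij}v_j .$$

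For $v=A^{\mathrm T}r_1$, the second term equals $\frac{H+2}n\,p\cdot r_1$.

For $v=y'$, put $A_1=W/\sqrt n$ and $M=(A_1^{\mathrm T}A_1+\mu I)^{-1}$, so that $\tau=\operatorname{tr}M/n$. Differentiating $\mu z'=A_1^{\mathrm T}Ay'$ in a direction $\dot G$ gives

$$\dot z'=M\big(\dot A_1^{\mathrm T}r'+A_1^{\mathrm T}\dot A\,y'\big).$$

Also $\dot\tau=-\frac2n\operatorname{tr}(M^2A_1^{\mathrm T}\dot A_1)$. Both derivatives are $O(n^{-1/2})|\dot G|$, as used in Section 3. The second term of the divergence becomes

$$-\tau\,p\cdot r'-\tfrac1n\,p\cdot A_1M(z^*-z')=-\tau\,p\cdot r'+O(1/n).$$

This proves (9).

*Model II.* For fixed $p,y$ and $v=A^ly$, the product rule gives the divergence

$$\sum_{k=0}^{l-1}\frac{\operatorname{tr}A^k}n\;p\cdot A^{l-1-k}y+\frac ln\,p\cdot A^{l-1}y .$$

The normalized traces converge, with all moments, to the moments of the semicircle law $\sigma$ on $[-2,2]$. For a polynomial $\phi$ and $v=\phi(A)y$, we therefore have $d=p\cdot\psi(A)y$, where

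$$\psi(u)=\int\frac{\phi(u)-\phi(u')}{u-u'}\,\mathrm d\sigma(u').$$

Let $\psi_l$ correspond to $\phi=U_l$. Then $\psi_0=0$ and $\psi_1=1$. Since $\int U_l\,\mathrm d\sigma=0$ for $l\ge1$, we also have $\psi_{l+1}=u\psi_l-\psi_{l-1}$ for $l\ge1$. Hence $\psi_l=U_{l-1}$, which proves (21).

### C Proof of Lemma 4

Let $\mathbb P_0$ be the law of $X$ without signal. Let $\mathbb P_1$ be its law when the signal is uniform on the sphere of radius $|z^*|$. Then $Z_1=\mathrm d\mathbb P_1/\mathrm d\mathbb P_0$ is the value of $Z$ for this spherical prior.

Fix $\lambda$ strictly between $2$ and $\rho+1/\rho$. Gaussian concentration gives $\mathbb P_0(\lambda_1>\lambda)\le e^{-3\varepsilon n}$ for some $\varepsilon>0$ and all large $n$. Thus

$$\mathbb P_1(Z_1\le e^{2\varepsilon n},\ \lambda_1>\lambda)\le e^{-\varepsilon n}.$$

Both $Z_1$ and $\lambda_1$ are invariant under rotations, so they have the same joint law under $\mathbb P_1$ as under the true distribution. By (20), $Z_1\ge e^{2\varepsilon n}$ with probability tending to one.

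Now consider either the hierarchical prior or $\Pi_\theta$ with $(t,a)=(\rho,0)$, and write $z=ab+\sqrt{t/n}\,\eta$. For fixed $\zeta\in(0,1)$, the event

$$a|b|\le\zeta,\qquad\big|\sqrt{t/n}\,|\eta|-|z^*|\big|\le\zeta$$

has prior probability at least $c_\zeta>0$ for large $n$, and it is independent of $\eta/|\eta|$. On this event, $z$ lies within $2\zeta$ of $|z^*|\,\eta/|\eta|$. With probability tending to one, $\ell$ is $Cn$-Lipschitz on the ball of radius $|z^*|+2$. Hence $Z\ge c_\zeta e^{-2C\zeta n}Z_1$. For small $\zeta$, this shows that both priors detect the signal.

By Lemma 1, $(\log Z-\mathcal L(\theta))/n\to0$ in probability for bounded $\theta$. A prior $\Pi_\theta$ therefore detects the signal exactly when $\liminf\mathcal L(\theta)/n>0$. This holds at $(t,a)=(\rho,0)$, and consequently at a global maximum. ∎
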